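# A SHORT PROOF OF STRONG CONVERGENCE FOR A RELAXED INERTIAL METHOD FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Split feasibility problem; Hilbert spaces; Inertial method; Strong convergence; Penalty inequality

**ABSTRACT**

Anh and Thang proposed a relaxed inertial method for a strongly monotone, Lipschitz variational inequality over the solution set of a consistent split feasibility problem in real Hilbert spaces. We give a short, self-contained proof of its strong convergence. An elementary penalty inequality leads directly to a one-step recursion for the error, so the proof needs no preliminary bound on the iterates, no subsequences and no auxiliary lemma on real sequences. The published theorem omits a necessary restriction on the step sizes. We prove it under the original assumptions together with the condition that the total relaxation factor has upper limit below 2. This condition holds automatically in the range covered by the original argument. For every choice of the constants of the method that does not guarantee it, we give a divergent example on the real line.

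## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C_j\subseteq H_j$, and a bounded linear operator $F_2:H_1\to H_2$. The split feasibility problem of Censor and Elfving [1] asks for a point of

$$\Gamma:=\{x\in C_1\mid F_2x\in C_2\}.\tag{SFP}$$

We assume throughout that $\Gamma\neq\varnothing$. A strongly monotone and Lipschitz continuous mapping $A:H_1\to H_1$ selects one point of $\Gamma$ through the variational inequality

$$x^*\in\Gamma,\qquad \langle Ax^*,x-x^*\rangle\ge 0\quad\forall x\in\Gamma.\tag{VIP}$$

The basic method for (SFP) is Byrne's CQ iteration [2],

$$x^{k+1}=P_{C_1}\big(x^k-\lambda F_2^*(I-P_{C_2})F_2x^k\big).\tag{CQ}$$

López et al. [3] replaced $\lambda$ by a step size that does not involve $\|F_2\|$. Anh and Thang [4] combined such step sizes with two inertial terms, a relaxation, and a steepest descent step of Yamada's type [5]. Their main result, [4, Theorem 3.1], asserts strong convergence to the solution of (VIP).

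Proofs of such results usually have three stages. One bounds the iterates, applies a lemma on real sequences such as that of Maingé [6] or of Saejung and Yotkaew [7], and examines cluster points along the subsequences that the lemma produces. This is the plan of [4]. Cegielski et al. [8] treat related methods for (VIP) under closed range and bounded regularity assumptions. Barros et al. [9] analyze Halpern iterations in $\mathbb R^n$ by means of a descent inequality like (5) below and another sequence lemma. The closest argument we know is Sulaver's [10, Lemma 2.2], for viscosity iterations. It moves the descent term into the error term of a scalar recursion, but it still needs bounded iterates and an analysis of subsequences and their weak limits.

Here the three stages are replaced by one inequality, Lemma 2.3, which holds on the whole space and does not involve the algorithm. That lemma is a form of the classical convergence of exterior penalty values. The idea of obtaining strong convergence by comparison with a penalized problem comes from the continuous-time work of Cominetti, Peypouquet and Sorin [11]. Attouch and Czarnecki [12] also absorb a normal vector into a penalty term, under an integrability condition that is not needed here.

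One correction is unavoidable, because **[4, Theorem 3.1] is false for some of the constants it allows**. Section 3.1 proves the theorem under the step size condition (C7), which includes the whole range where the argument of [4] applies. Section 3.2 shows that this covers every choice of constants for which the published statement is true.

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $C\subseteq H$ be nonempty, closed and convex. Apart from Banach's contraction principle, we use only the following textbook fact.

**Lemma 2.1** (see [13])**.** The metric projection $P_C$ is nonexpansive. For $x\in H$ and $y\in C$, one has $y=P_Cx$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in C$.

The next lemma is also standard (see [5]).

**Lemma 2.2.** Let $A:H\to H$ be $\eta$-strongly monotone and $\ell$-Lipschitz continuous, with $\eta,\ell>0$. For $0<\alpha\le\eta/\ell^2$,

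$$\|(I-\alpha A)x-(I-\alpha A)y\|^2\le(1-\eta\alpha)\|x-y\|^2\quad\forall x,y\in H.\tag{1}$$

Moreover, exactly one $x^*\in C$ satisfies $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$.

*Proof.* Expanding the square bounds the left side of (1) by $(1-2\eta\alpha+\ell^2\alpha^2)\|x-y\|^2$, which gives (1). Hence $P_C(I-\alpha A)$ is a contraction. By Lemma 2.1, its fixed points are the solutions of the variational inequality. ∎

**Lemma 2.3** (penalty inequality)**.** Let $r:H\to[0,\infty)$ be continuous and convex. Let $p,g\in H$ satisfy $\langle g,w-p\rangle\ge0$ whenever $r(w)=0$, and put $\varphi(w)=\|w-p\|^2+\langle g,w-p\rangle$. For every $\varepsilon>0$ there is $N\in\mathbb N$ such that

$$\varphi(w)+Nr(w)\ge-\varepsilon\quad\forall w\in H.\tag{2}$$

*Proof.* The sets $D_n=\{w\mid\varphi(w)+nr(w)\le-\varepsilon\}$ are closed, convex and decreasing, and they lie in the ball $\|w-p\|\le\|g\|$. A common point $w$ would satisfy $r(w)=0$, and then $0\le\varphi(w)\le-\varepsilon$. So their intersection is empty.

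If no $D_n$ were empty, the points $y_n=P_{D_n}0$ would satisfy $\|y_m-y_n\|^2\le\|y_m\|^2-\|y_n\|^2$ for $m\ge n$, by Lemma 2.1. The bounded sequence $\{\|y_n\|^2\}$ would then be nondecreasing, so $\{y_n\}$ would be Cauchy, with limit in every $D_n$. Thus some $D_N$ is empty, which gives (2). ∎

## 3. Main results

### 3.1. Algorithm and convergence

From now on, $A:H_1\to H_1$ is $\eta$-strongly monotone and $\ell$-Lipschitz continuous, $F_1$ is the identity of $H_1$, and $x^*$ is the solution of (VIP). The index $j$ takes the values $1,2$. We first recall the hypotheses and the method of [4].

**Assumption 3.1.**

- **(C1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
- **(C2)** $\eta_k>0$ and $\eta_k/\alpha_k\to0$.
- **(C3)** $\xi_k\in[a,b]\subset(0,1)$.
- **(C4)** $b_j,c_j\in(0,2)$.
- **(C5)** $\widetilde b_{j,k},\widetilde c_{j,k}\ge0$, and both tend to $0$ as $k\to\infty$.
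- **(C6)** $\beta\in(0,1)$.

We write $\omega_1=\beta$ and $\omega_2=1-\beta$.

**Algorithm 3.1.** Take $x^{-1},x^0,x^1\in H_1$ and bounded nonnegative sequences $\{\tau_k\},\{\mu_k\}$. For $k\ge1$, perform the following steps.

**Step 1.** Set $w^k=(I-\alpha_kA)x^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2})$, where, with $\eta_k/0=+\infty$,

$$\theta_k=\min\Big\{\frac{\eta_k}{\|x^k-x^{k-1}\|},\tau_k\Big\},\qquad \delta_k=-\min\Big\{\frac{\eta_k}{\|x^{k-1}-x^{k-2}\|},\mu_k\Big\}.$$

**Steps 2–3.** Set $y_j^k=P_{C_j}F_jw^k$ and $v_j^k=F_jw^k-y_j^k$.

**Step 4.** Set $u_j^k=F_jw^k-\beta_{j,k}v_j^k$, where

$$\beta_{j,k}=(\widetilde b_{j,k}+b_j)\frac{\langle F_jw^k-y_j^k,v_j^k\rangle}{\|v_j^k\|^2}.$$

**Step 5.** Set $z^k=w^k-\sum_j\omega_j\gamma_{j,k}F_j^*(F_jw^k-u_j^k)$, where

$$\gamma_{j,k}=(\widetilde c_{j,k}+c_j)\frac{\|F_jw^k-u_j^k\|^2}{\|F_j^*(F_jw^k-u_j^k)\|^2}.$$

**Step 6.** Set $x^{k+1}=(1-\xi_k)w^k+\xi_kz^k$.

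In Steps 4 and 5, a quotient with zero denominator is read as $0$.

**Remark 3.1.** The factors in Steps 4–6 multiply, so they must be restricted jointly. Put $\Lambda=\beta b_1c_1+(1-\beta)b_2c_2$. The condition missing from [4] is

$$\Lambda\,\limsup_{k\to\infty}\xi_k<2.\tag{C7}$$

The argument in [4] treats the factors $1-(\widetilde c_{j,k}+c_j)$ in its inequality (2) as positive, and so requires $c_1,c_2<1$. In that case $\Lambda<2$, and (C7) follows from Assumption 3.1.

We measure infeasibility by

$$r(w)=\sum_j\operatorname{dist}(F_jw,C_j)^2.$$

This function is continuous and convex, it vanishes exactly on $\Gamma$, and $r(w^k)=\sum_j\|v_j^k\|^2$. The first estimate concerns Steps 2–6. It is the usual computation for self-adaptive steps; compare [3], [8].

**Lemma 3.1.** Under Assumption 3.1 and (C7), there is $\kappa>0$ such that $\|x^{k+1}-x^*\|^2\le\|w^k-x^*\|^2-\kappa\,r(w^k)$ for all large $k$.

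*Proof.* Since $F_jx^*\in C_j$, Lemma 2.1 gives

$$\langle F_j^*v_j^k,w^k-x^*\rangle=\|v_j^k\|^2+\langle v_j^k,y_j^k-F_jx^*\rangle\ge\|v_j^k\|^2.$$

In particular, $F_j^*v_j^k\ne0$ whenever $v_j^k\ne0$. Define

$$d_j^k=\frac{\|v_j^k\|^2}{\|F_j^*v_j^k\|^2}\,F_j^*v_j^k,$$

with $d_j^k=0$ if $v_j^k=0$. With $L=\max\{1,\|F_2\|\}$, we obtain

$$\langle d_j^k,w^k-x^*\rangle\ge\|d_j^k\|^2\ge L^{-2}\|v_j^k\|^2.\tag{3}$$

Step 4 says that $F_jw^k-u_j^k=(\widetilde b_{j,k}+b_j)v_j^k$. Hence Steps 5 and 6 become

$$x^{k+1}=w^k-\sum_j\lambda_{j,k}d_j^k,\qquad \lambda_{j,k}=\xi_k\omega_j(\widetilde b_{j,k}+b_j)(\widetilde c_{j,k}+c_j).\tag{4}$$

Here $\lambda_{j,k}\ge m:=a\min_j\omega_jb_jc_j>0$. By (C5) and (C7), there is $\sigma>0$ such that the total relaxation factor $\lambda_k:=\lambda_{1,k}+\lambda_{2,k}$ is at most $2-\sigma$ for large $k$. Convexity of the squared norm gives $\|\sum_j\lambda_{j,k}d_j^k\|^2\le\lambda_k\sum_j\lambda_{j,k}\|d_j^k\|^2$. Expanding the square in (4) and using (3), we get, for large $k$,

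$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|w^k-x^*\|^2-(2-\lambda_k)\sum_j\lambda_{j,k}\|d_j^k\|^2\\&\le\|w^k-x^*\|^2-\kappa\,r(w^k),\end{aligned}\tag{5}$$

where $\kappa=\sigma m/L^2$. ∎

The second estimate concerns Step 1. Put

$$t_k=\frac{\eta\alpha_k}{3},\qquad \varphi(w)=\|w-x^*\|^2+\frac6\eta\langle Ax^*,w-x^*\rangle.$$

**Lemma 3.2.** Under Assumption 3.1, for all large $k$,

$$(1+t_k)\|w^k-x^*\|^2+t_k\varphi(w^k)\le\|x^k-x^*\|^2+\frac{4\eta_k^2}{t_k}.\tag{6}$$

*Proof.* Take $k$ so large that $\alpha_k\le\eta/\ell^2$ and $3t_k<1$, and put $q=w^k-x^*$. Step 1 reads

$$q+\alpha_kAx^*=h+e,$$

where $h=(I-\alpha_kA)x^k-(I-\alpha_kA)x^*$ and $e$ is the sum of the two inertial terms. We have $\|h\|^2\le(1-3t_k)\|x^k-x^*\|^2$ by (1), and $\|e\|\le2\eta_k$ by the choice of $\theta_k$ and $\delta_k$.

Take the inner product with $2q$. Apply $2\langle u,q\rangle\le\|u\|^2/c+c\|q\|^2$ to $h$ with $c=1-3t_k$, and to $e$ with $c=t_k$. This yields

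$$2\|q\|^2+2\alpha_k\langle Ax^*,q\rangle\le\|x^k-x^*\|^2+\frac{4\eta_k^2}{t_k}+(1-2t_k)\|q\|^2.$$

Since $2\alpha_k=6t_k/\eta$, this is (6). ∎

**Theorem 3.1.** *Suppose that $\Gamma\ne\varnothing$ and that Assumption 3.1 and (C7) hold. Then every sequence $\{x^k\}$ produced by Algorithm 3.1 converges in norm to the unique solution $x^*$ of* (VIP).

*Proof.* Write $s_k=\|x^k-x^*\|^2$ and fix $\varepsilon>0$. Because $x^*$ solves (VIP), Lemma 2.3 applies with $p=x^*$ and $g=(6/\eta)Ax^*$. It gives $N$ such that $\varphi+Nr\ge-\varepsilon$ on $H_1$.

By (C1) and (C2), there is $K$ such that, for $k\ge K$, both (5) and (6) hold, $Nt_k\le\kappa$, and $4\eta_k^2\le\varepsilon t_k^2$. For these $k$, (5) gives $\|w^k-x^*\|^2\ge s_{k+1}+Nt_k\,r(w^k)$. Inserting this into (6), we obtain

$$(1+t_k)s_{k+1}+t_k\big[\varphi(w^k)+Nr(w^k)\big]\le s_k+\varepsilon t_k.$$

The bracket is at least $-\varepsilon$. Therefore

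$$s_{k+1}-2\varepsilon\le\frac{s_k-2\varepsilon}{1+t_k}\qquad\forall k\ge K.$$

Since $\prod_{k\ge K}(1+t_k)\ge\sum_{k\ge K}t_k=\infty$, iteration gives $\limsup_k s_k\le2\varepsilon$. As $\varepsilon$ was arbitrary, $s_k\to0$. ∎

### 3.2. Sharpness of the step size condition

This subsection is not needed for the proof above. It shows that no valid choice of constants has been lost.

**Proposition 3.1.** Fix constants $a,b,\beta,b_j,c_j$ as in Assumption 3.1. Algorithm 3.1 converges to the solution of (VIP) for all consistent problems, all starting points and all parameter sequences allowed by Assumption 3.1 if and only if $b\Lambda<2$.

*Proof.* If $b\Lambda<2$, then (C7) holds and Theorem 3.1 applies.

Suppose that $b\Lambda\ge2$. Take $H_1=H_2=\mathbb R$, $C_1=C_2=\{0\}$ and $F_2=A=I$, so that $x^*=0$. Let $x^{-1}=x^0=x^1=1$, let $\{\tau_k\},\{\mu_k\}$ be any admissible sequences, and choose

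$$\alpha_k=\frac1{k+7},\qquad\eta_k=\alpha_k^2,\qquad\xi_k=b,\qquad\widetilde b_{j,k}=2b_j\alpha_k,\qquad\widetilde c_{j,k}=0.$$

Assumption 3.1 is satisfied. Identity (4), whose derivation does not use (C7), becomes

$$x^{k+1}=\big(1-b\Lambda(1+2\alpha_k)\big)w^k.$$

Thus $|x^{k+1}|\ge(1+4\alpha_k)|w^k|$. If $|x^k|\ge1$, Step 1 gives

$$|w^k|\ge(1-\alpha_k)|x^k|-2\alpha_k^2\ge(1-2\alpha_k)|x^k|.$$

As $\alpha_k\le1/8$, it follows that

$$|x^{k+1}|\ge(1+2\alpha_k-8\alpha_k^2)|x^k|\ge(1+\alpha_k)|x^k|.$$

By induction, $|x^k|\ge(k+7)/8$ for all $k\ge1$, so the sequence diverges. ∎

For example, $b=0.9$ and $b_j=c_j=1.55$ are allowed in [4], but give $b\Lambda=2.16225$.

## 4. Conclusion

For a consistent split feasibility problem, under Assumption 3.1 and (C7), strong convergence of the method of Anh and Thang follows from one estimate for Step 1, one for Steps 2–6, and a penalty inequality. The separate arguments in [4] for boundedness, vanishing displacements and cluster points are no longer needed, and neither is the lemma of Saejung and Yotkaew. The proof is the same in finite and infinite dimensions, and it covers exactly those constants for which the published theorem is valid.

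## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] G. López, V. Martín-Márquez, F. Wang, and H.K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, 2012, Art. no. 085004.

[4] Tran Thi Phuong Anh and Nguyen Tat Thang, "A relaxed inertial method for solving the split feasibility problem in Hilbert spaces," *TNU Journal of Science and Technology*, 2025, doi: 10.34238/tnu-jst.11923.

[5] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, 2001.

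[6] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[7] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[8] A. Cegielski, A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem," arXiv:1908.07398, 2019.

[9] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[10] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[11] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *Journal of Differential Equations*, vol. 245, pp. 3753–3763, 2008.

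[12] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, pp. 1315–1344, 2010.

[13] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Cham: Springer, 2017.
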